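# Community Detection on Ego Networks of Any Radius: Low-Degree Thresholds for Block Models with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what is lost when an algorithm must decide which friends of a node share its community while seeing only the nodes within $h$ hops. The model is the balanced, assortative stochastic block model on $n$ nodes. The number of communities, their size and the degrees are powers of $n$, and most friends of a node lie outside its community. For every fixed $h$ at which the ego network holds a polynomially small fraction of the nodes, we find a threshold, up to a factor $n^{o(1)}$. Above it, a polynomial-time algorithm that knows the model parameters classifies every friend correctly. Below it, no low-degree polynomial that depends only on the ego network separates the two kinds of friends. If the ego network has at most about $\sqrt n$ nodes, the lower bound holds for all tests. With at least $\sqrt n$ communities, an ego network of $\sqrt n$ nodes already reaches the known low-degree threshold for the whole network. With polynomially fewer communities, every additional hop lowers the threshold, and none of these ego networks reaches the Kesten–Stigum bound.

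## 1 Introduction

Large social networks are usually examined one user at a time. Kim and Rinaldo [10] proposed giving up the clustering of the whole network and asking only which friends of a given node, the *ego*, belong to its community. Their `Mutual-Friends` algorithm answers this from mutual friend counts. They prove its consistency for a class of fixed stochastic block models (SBMs), and they observe that it overtakes spectral clustering as the number of communities grows. They also note that one hop discards much of the graph, and suggest looking at two. This leaves a basic question: what does it cost to be local, and what does each further hop buy?

For the whole network the picture is now fairly complete. With fewer than $\sqrt n$ communities, low-degree polynomials fail below the Kesten–Stigum bound [6, 15]. With more, Chin, Mossel, Sohn and Wein [6] found that this bound can be beaten. Carpentier, Giraud and Verzelen [4, 5] established the threshold that replaces it, using motif counts and a matching low-degree lower bound. None of these results restricts the part of the graph that an algorithm may see.

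Less is known under such a restriction. Local algorithms have been studied at bounded degree, mainly with side information [9, 13]. There are sufficient conditions for methods based on common neighbors [10, 11] and on one individual's partial view of the network [7]. A one-hop ego network resembles a graph with a planted dense subgraph, and the thresholds for that problem [2, 14] anticipate part of our answer for $h=1$. Low-degree lower bounds are known for planted clique when the observed entries are fixed in advance [12]. In an ego network, the graph itself decides which entries are observed.

We determine the low-degree threshold at every radius for balanced SBMs with polynomially many communities and polynomial degrees, under the scaling (1) below. Theorem 1 attains it in polynomial time, and Theorem 2 is the matching lower bound. The main new tool is an inequality for local polynomials, which discounts each subgraph by the probability that the ego can see it. This gives lower bounds *above* the Kesten–Stigum threshold, where polynomials of the whole graph succeed. As usual, a low-degree bound is evidence of computational hardness and not a proof of it.

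## 2 The `Ego-Community` Algorithm

`Ego-Community` runs one of two tests, depending on the parameters. The first looks for a small motif that occurs only inside communities. The second counts centered paths, and reduces to a mutual friend count in its simplest case.

### 2.1 Terminology

The labels $Z_1,\dots,Z_n$ are independent and uniform on $[Q]$. Given the labels, the edges $A_{xy}$ are independent, with probabilities
$$P_{xy}=q+p\,\mathbf 1\{Z_x=Z_y\},\qquad p>0 .$$
Let $\rho=1/Q$, $k=n/Q$, $\bar q=q+\rho p$ and $d=n\bar q$. Thus $k$ is the community size, $kp$ is the excess degree inside a community, and $d$ is the degree. We assume throughout that
$$k=n^{\kappa+o(1)},\quad kp=n^{\alpha+o(1)},\quad d=n^{\beta+o(1)},\qquad 0<\alpha<\beta<1,\quad \alpha\le\kappa<1, \tag{1}$$
with fixed exponents. In particular $q\sim\bar q$. The Kesten–Stigum ratio is
$$S=(kp)^2/d=n^{s+o(1)},\qquad s=2\alpha-\beta .$$

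The *$h$-hop ego network* $G_e^h$ is the subgraph induced by the nodes within distance $h$ of $e$, with their names. We fix $h\ge1$ with $h\beta<1$, so that it has about $d^h\ll n$ nodes. As in [10], the goal is to find
$$V_e=\{u: A_{eu}=1,\ Z_u=Z_e\}.$$
The algorithm is given $n,Q,p,q$ and the exponents in (1).

We identify a graph $F$ with its edge set, and write $V(F)$ for the nodes its edges touch. When some nodes are designated as roots, $v(F)$ is the number of non-root nodes in $V(F)$. A *block* is a set of nodes chosen without looking at the graph. The symbol $\lesssim$ hides factors $n^{o(1)}$.

### 2.2 The Motif Test

This test is used when $\alpha>\kappa\max\{\beta,1/(2h)\}$. Choose a rational $g$ such that $1/g$ is not an integer and
$$\max\{\beta,1/(2h)\}<g<\alpha/\kappa .$$
Put $\gamma=1-g$ and $\ell=\lfloor 1/g\rfloor$, so that $1\le\ell\le 2h-1$. Write $1/g-\ell=m/t$ with integers $0<m<t$, and let $\tau=t/m-1$.

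Start with a path $x_1,\dots,x_m$, called the spine. Attach $\lfloor i\tau\rfloor-\lfloor(i-1)\tau\rfloor$ leaves to $x_i$, and one more leaf to $x_1$. This tree has $t$ edges and $r=t-m+1$ attached leaves. It is a version of the caterpillars of [2] and the balanced rooted trees of [3].

To fit the tree inside an ego network, replace each edge by a path of length $\ell$, and join a new node to every spine node. Call the result $H$. Its roots are the new node, which stands for the ego, and the $r$ leaves. Set
$$\varepsilon=\tfrac12(g-\beta),\quad \eta=\tfrac12\min\{\alpha-\kappa g,\ \varepsilon/|H|\},\quad p_*=k^{-\gamma}n^{\eta},\quad T=\lceil 2(r+3)/\varepsilon\rceil .$$
Then $p_*\le p$ for large $n$. Fix disjoint blocks of size $\Theta(n)$, one for each non-root node of $H$ in each of $T$ repetitions.

**Algorithm 1: `Motif-Test`**

1. Record the friends of $e$. Then keep each edge independently with probability $p_*/p$.
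2. Accept a tuple $(u_1,\dots,u_r)$ of distinct friends if, in every repetition, the kept edges contain a copy of $H$ with roots $(e,u_1,\dots,u_r)$ and with each other node in its assigned block.
3. Return the union of the accepted tuples.

Every non-root node of such a copy lies on a path of length at most $2h-1$ between two friends. The test therefore needs only $G_e^h$.

### 2.3 The Path Test

This test is used in the remaining cases covered by Theorem 1. Define
$$\lambda_0=2hs+1-2\kappa,\qquad \lambda_j=j\beta+(2h-2j+1)s-1\quad(1\le j\le h). \tag{2}$$
If $\lambda_0>0$, set $J=0$. Otherwise take $j=h$ if $\lambda_h\ge\lambda_1$ and $j=1$ if not, and set $J=\lceil1/\lambda_j\rceil$.

A *chain* is a sequence of disjoint blocks $B_1,B_2,\dots$, each of size $\theta n$. The *path vector of length $i$ from $x$* counts, for each $y\in B_i$, the paths $x,y_1,\dots,y_i=y$ with $y_l\in B_l$. For $i=0$ it is the unit vector $\mathbf 1_x$.

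When $J>0$, a chain of length $h$ also defines a *kernel*
$$K=\sum_{x\in B_j}\omega_x\,a_xa_x^{\top}.$$
Here $\omega$ is the path vector of length $j$ from $e$, and $a_x$ is the path vector from $x$ through $B_{j+1},\dots,B_h$. Let $Y_{xy}=A_{xy}-\bar q$, and put
$$\mu=\rho(\theta d)^j(\theta kp)^{2(h-j)},\qquad \nu=p\,(\theta kp)^{2h-1}(p\mu)^{2J}.$$
When $J=0$, the last factor is $1$ and $j,\mu$ are not needed.

**Algorithm 2: `Path-Test`**

For each friend $u$, repeat steps 1–3 $\lceil\log n\rceil$ times, and return the friends that win a majority of the votes.

1. Let $w$ be a path vector of length $h-1$ from $u$, and $w'$ a path vector of length $h$ from $e$.
2. Repeat $J$ times: draw two new kernels $K,K'$, and set $w\leftarrow KYw$ and $w'\leftarrow K'Yw'$.
3. Vote for $u$ if $w^\top Yw'>\nu/2$.

For a given $u$, each vector in step 1 and each kernel gets its own chain, disjoint from the others and from $\{e,u\}$. This is possible with $\theta=\Theta(1/\log n)$. All vectors and kernels are supported on $G_e^h$, so only its edges are used.

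For $J=0$ the test is close to the sphere comparison of Abbe and Sandon [1]. For $J>0$ it is a power iteration inside the ego network.

## 3 Statistical Analysis of `Ego-Community`

Define the threshold
$$
\alpha_h=\begin{cases}
\dfrac{\kappa}{2h}, & h\beta\le\frac12,\\[2mm]
\kappa\beta, & \frac12<h\beta<1,\ \ \kappa\le\frac12,\\[2mm]
\dfrac\beta2+\dfrac12\min\Big\{\dfrac{2\kappa-1}{2h},\ \dfrac{1-\beta}{2h-1},\ 1-h\beta\Big\}, & \frac12<h\beta<1,\ \ \kappa>\frac12 .
\end{cases} \tag{3}
$$
In the third case, $\alpha-\alpha_h$ has the sign of $\max\{\lambda_0,\lambda_1,\lambda_h\}$.

**Theorem 1.** *Assume (1), $h\beta<1$ and $\alpha>\alpha_h$. Given the model parameters and $G_e^h$, `Ego-Community` runs in polynomial time and returns exactly $V_e$ with probability $1-O(n^{-2})$.*

For the converse, fix two nodes $e,u$ and condition on $A_{eu}=1$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the graph given, in addition, $Z_u=Z_e$ and $Z_u\ne Z_e$. The numbers of friends of each kind are concentrated. Hence any algorithm that recovers $V_e$ with probability $1-o(1)$ distinguishes these laws with vanishing error.

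Call a polynomial in the edge variables *$h$-local* if its value depends only on $G_e^h$.

**Theorem 2.** *Assume (1), $h\beta<1$ and $\alpha<\alpha_h$. There is $\delta>0$ such that, for large $n$, every $h$-local polynomial $f$ of degree at most $n^\delta$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le n^{-\delta}\sqrt{\operatorname{Var}_1f+\operatorname{Var}_0f}. \tag{4}$$
*If $h\beta\le 1/2$, then the laws of $G_e^h$ under $\mathbb P_1$ and $\mathbb P_0$ are also within total variation distance $n^{-\delta}$.*

**Remark 1.** The three terms of the minimum in (3) correspond to three kinds of paths. The first kind crosses the boundary of the ego network once. The second repeatedly returns to friends of the ego, and the third wanders along the boundary. All three are needed: for $h=2$ they give the unique minimum at $(\kappa,\beta)=(0.6,0.3)$, $(0.98,0.3)$ and $(0.8,0.48)$, respectively.

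### 3.1 The Cost of Locality

In our notation, the low-degree threshold for the whole network [4, 5, 6] is
$$\alpha_\infty=\beta\min\{\kappa,1/2\}.$$

**Corollary 1.** *Assume (1), and consider radii with $h\beta<1$.*

*(a) If $\kappa\le1/2$, then $\alpha_h=\alpha_\infty$ exactly when $h\beta\ge1/2$. If moreover $\alpha>\alpha_\infty$, then $V_e$ can be recovered in polynomial time when $h>\kappa/(2\alpha)$. No algorithm recovers it with probability $1-o(1)$ when $h<\kappa/(2\alpha)$.*

*(b) If $\kappa>1/2$, then $\alpha_h$ is strictly decreasing in $h$, and $\alpha_h>\alpha_\infty$.*

*Proof.* In (a) we have $\alpha_h=\kappa\max\{\beta,1/(2h)\}$. If $\alpha>\kappa\beta$ and $h<\kappa/(2\alpha)$, then $h\beta<1/2$, so the total variation bound applies. In (b), the first and third lines of (3) decrease strictly in $h$. The first is at least $\kappa\beta$, and the third lies strictly between $\beta/2$ and $\kappa\beta$. □

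Some $h$ always satisfies $1/2\le h\beta<1$. With at least $\sqrt n$ communities, a vanishing fraction of the graph therefore reaches the threshold for the whole graph.

### 3.2 Comparison to `Mutual-Friends`

The mutual friend count of $u$ is binomial, with $n-2$ trials and success probability
$$\bar q^2+\rho p^2(\mathbf 1\{Z_u=Z_e\}-\rho).$$
The two means differ by about $(kp)^2/k$, and the smaller one is about $d^2/n$. Thresholding the count therefore succeeds above, and fails below,
$$\alpha_{\rm MF}=\max\{\kappa/2,\ (2\beta+2\kappa-1)/4\}.$$
Comparing this with (3) gives the following.

**Corollary 2.** *Under (1), $\alpha_{\rm MF}=\alpha_1$ if and only if $\beta\le1/2$ or $1/2\le\kappa\le3/2-\beta$.*

For $\beta>1/2$, the one-hop problem has three regimes.

| Number of communities | $\alpha_1$ | Attained by |
|---|---|---|
| $Q\le d/\sqrt n$ | $1/2$ | power iteration in the ego network |
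| $d/\sqrt n\le Q\le\sqrt n$ | $(2\beta+2\kappa-1)/4$ | mutual friend counts |
| $Q\ge\sqrt n$ | $\kappa\beta$ | the motif test |

The first change of regime agrees qualitatively with the simulations in [10], although those use small fixed values of $Q$.

### 3.3 Recovery Without a Time Limit

The restriction on the degree in Theorem 2 cannot be removed in general.

**Proposition 1.** *Assume (1) and $\alpha>\max\{\kappa/2,\ \beta+\kappa-1\}$. Then an exhaustive search recovers $V_e$ from $G_e^1$ with probability $1-o(1)$.*

For example, let $\kappa=\beta=0.6$ and $\alpha=0.33$, so that $\alpha_\infty=0.3$ and $\alpha_1=0.35$. The one-hop ego network determines $V_e$, and the whole network is above the Kesten–Stigum bound. Nevertheless, every polynomial that is both $1$-local and of low degree fails.

## 4 Recovering the Entire Ego Community

Kim and Rinaldo propose iterating their primitive to collect the whole community of the ego. Theorem 1 gives a guarantee for such a procedure. Run `Ego-Community` at $e$, then at every node it returns, and continue until no new node appears.

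**Corollary 3.** *Under the assumptions of Theorem 1, this procedure returns exactly $\{x:Z_x=Z_e\}$ with probability $1-O(1/n)$.*

*Proof.* By a union bound, the primitive is correct at every node. The procedure then explores the component of $e$ in the subgraph induced by its community. That subgraph is an Erdős–Rényi graph of polynomial degree, so it is connected with probability $1-n^{-\omega(1)}$. □

## 5 Conclusions

Under (1), the cost of locality changes at $\sqrt n$ communities. With more communities, the only cost is that the radius must exceed $\kappa/(2\alpha)$. With fewer, local low-degree methods need the Kesten–Stigum ratio to be a positive power of $n$, and (3) gives that power.

Our results concern exponents, and say nothing at $\alpha=\alpha_h$. The exponent in the running time of the motif test grows near the threshold. We have not determined the information-theoretic threshold when $h\beta>1/2$. Unequal communities and mixed memberships are also not covered.

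## References

[1] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[2] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

[3] B. Bukh and D. Conlon. Rational exponents in extremal graph theory. *Journal of the European Mathematical Society*, 20, 2018.

[4] A. Carpentier, C. Giraud, and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.

[5] A. Carpentier, C. Giraud, and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526.

[6] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

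[7] X. Han, Y. X. R. Wang, Q. Yang, and X. Tong. Individual-centered partial information in social networks. arXiv:2010.00729.

[8] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[9] V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.

[10] N. Kim and A. Rinaldo. Community detection on ego networks via mutual friend counts.

[11] Z. Li, P. Peng, and X. Zhu. Massively parallel algorithms for the stochastic block model. arXiv:2307.00530.

[12] J. Mardia, K. A. Verchand, and A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. *COLT*, 2024.

[13] E. Mossel and J. Xu. Local algorithms for block models with side information. arXiv:1508.02344.

[14] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.

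[15] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## Proof of Theorem 1

Besides Chernoff bounds, we use two standard inequalities.

- **Janson's inequality** [8, Theorem 2.14]. Let $X$ count the members of a family of edge sets that are present in a graph with independent edges. Then $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/2\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of present members, equal or not, that share an edge.
- **Bernstein's inequality for vectors** [16, Theorem 1.6]. Let $X_i\in\mathbb R^Q$ be independent and centered, with $\|X_i\|\le R$ and $\sum_i\mathbb E\|X_i\|^2\le\sigma^2$. Then $\mathbb P(\|\sum_i X_i\|\ge z)\le(Q+1)\exp(-z^2/(2\sigma^2+2Rz/3))$.

### The motif test

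**Lemma 1.** *Every $F\subseteq H$ satisfies $v(F)\ge\gamma|F|$, with equality for $F=H$.*

*Proof of Lemma 1.* An interval of $i$ spine nodes carries at most $i\tau+1$ leaves. Together with its leaves, it therefore spans at most $i(1+\tau)=it/m$ edges of the original tree. Summing over maximal intervals gives the same bound for any set of $i$ spine nodes.

Deleting the edge at a non-root node of degree one decreases $v(F)-\gamma|F|$, so we may assume there is no such node. Then $F$ consists of $c$ complete subdivided edges and at most $i$ edges at the ego, where $i$ is its number of spine nodes. Since $1-\ell g=gm/t$,
$$v(F)-\gamma|F|\ge i+(\ell-1)c-\gamma(\ell c+i)=g\Big(i-\frac mt c\Big)\ge0 .$$
For $F=H$ we have $i=m$ and $c=t$, and equality holds throughout. □

**Lemma 2.** *If $\alpha>\kappa\max\{\beta,1/(2h)\}$, then `Motif-Test` returns $V_e$ with probability $1-O(n^{-3})$.*

*Proof of Lemma 2.* Thin the whole graph, and consider step 2 for all tuples, whether or not they consist of friends.

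Suppose first that the root labels are not all equal, and condition on them. A pair is a kept edge with probability at most $q+p_*\mathbf 1\{Z_x=Z_y\}$, and $q\le n^{-\gamma-\varepsilon}$. Expand the product of these bounds over a copy of $H$. Let $F$ be the set of edges at which the second summand is chosen.

The labels must be constant on each component of $F$. Since $H$ is connected, this excludes $F=H$. Otherwise it has probability at most $\rho^{v(F)-c(F)}$, where $c(F)$ counts the components without a root. Those components are trees, and Lemma 1 applies to the others. Hence $v(F)-c(F)\ge\gamma|F|$. The expected number of copies in one repetition is at most
$$n^{\gamma|H|}\sum_{F\subsetneq H}q^{|H|-|F|}\,(p_*\rho^{\gamma})^{|F|}\le\sum_{F\subsetneq H}n^{-\varepsilon(|H|-|F|)+\eta|F|}=O(n^{-\varepsilon/2}).$$
The repetitions are independent given the root labels, so the tuple is accepted with probability $O(n^{-r-3})$. There are at most $n^r$ tuples.

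Now condition on all labels. With probability $1-n^{-\omega(1)}$, the ego's community has $\Theta(k)$ nodes in each block. Take roots in this community, and let $X$ count the copies inside it in one repetition. Each edge is present with a common probability $p_1\ge p_*$. Because the blocks are disjoint, an edge shared by two copies is the image of the same edge of $H$ in both. By Lemma 1,
$$\bar\Delta/(\mathbb EX)^2=O\Big(\sum_{\emptyset\ne F\subseteq H}k^{-v(F)}p_1^{-|F|}\Big)=O(n^{-\eta}).$$
By Janson's inequality, all such tuples are accepted with probability $1-n^{-\omega(1)}$. With the same probability $|V_e|\ge r$, so every node of $V_e$ belongs to an accepted tuple of friends. □

### The path test

Let $M$ be the $Q\times n$ matrix with entries $M_{cx}=\mathbf 1\{Z_x=c\}-\rho$. Let $\Pi$ be the projection of $\mathbb R^Q$ onto the vectors with sum zero. Then
$$\mathbb E[Y_{xy}\mid Z]=p\,(M^\top M)_{xy},\qquad \sum_xa(x)P_{xy}=\bar q\|a\|_1+p\,(Ma)_{Z_y}\quad\text{for }a\ge0. \tag{5}$$

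**Lemma 3.** *Suppose $s>0$, $h\beta<1$ and $h\alpha<\kappa$. With probability $1-n^{-\omega(1)}$, a path vector $a$ of length $i\le h$ from $x$ satisfies*
$$\|a\|_\infty\lesssim1,\qquad \|a\|_1=(1+o(1))(\theta d)^i,\qquad \|Ma-(\theta kp)^iM\mathbf 1_x\|\lesssim (kp)^iS^{-1/2}.$$

*Proof of Lemma 3.* The case $i=0$ is trivial. Assume the claim for some $i<h$, condition on what determines $a$ and $Ma$, and let $a'$ be the next path vector. The pairs $(Z_y,a'(y))$, $y\in B_{i+1}$, are independent.

Given $Z_y$, the entry $a'(y)$ is a sum of independent terms bounded by $\|a\|_\infty$. By (5), its mean is $\lesssim d^{i+1}/n+(kp)^{i+1}/k$, which is polynomially small. Hence $a'(y)\le\|a\|_\infty\log^2n$ except with probability $n^{-\omega(1)}$. Truncating at this level changes the means by $n^{-\omega(1)}$.

Equation (5) also gives $\mathbb E\|a'\|_1=\theta d\|a\|_1$ and $\mathbb EMa'=\theta kp\,Ma$. After truncation, both $\|a'\|_1$ and $Ma'$ are sums of independent terms of norm $\lesssim1$, with total second moment $\lesssim d^{i+1}$. By Bernstein's inequality, both deviate from their means by
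$$\lesssim d^{(i+1)/2}=(kp)^{i+1}S^{-(i+1)/2}.$$
This completes the induction. □

**Lemma 4.** *Suppose $\kappa>1/2$, $1/2<h\beta<1$ and $\alpha_h<\alpha\le\kappa\beta$. Then `Path-Test` returns $V_e$ with probability $1-n^{-\omega(1)}$.*

*Proof of Lemma 4.* Here $s>0$ and $h\alpha<\kappa$, so Lemma 3 applies. The votes can be defined for any node $u$. They do not involve $A_{eu}$, and they are independent given $Z_e,Z_u$. It suffices to show that one vote is wrong with probability $o(1)$. The majority is then wrong with probability $n^{-\omega(1)}$, and we take a union bound over $u$.

Condition on all labels and on the edges that define the path vectors and kernels, and assume the conclusions of Lemma 3 for all of them. Every multiplication by $Y$ then uses new, independent edges.

*Case $\lambda_0>0$.* By (5) and Lemma 3, the statistic $w^\top Yw'$ has mean
$$p\langle Mw,Mw'\rangle=\nu\,(\mathbf 1\{Z_u=Z_e\}+o(1)). \tag{6}$$
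Its variance is
$$\lesssim\sum_{x,y}w(x)w'(y)P_{xy}=\bar q\|w\|_1\|w'\|_1+p\langle Mw,Mw'\rangle\lesssim d^{2h}/n+\nu .$$
We have $\nu^2/(d^{2h}/n)=n^{\lambda_0+o(1)}$. Since $2h\beta>1$, this also makes $\nu$ polynomially large. Chebyshev's inequality finishes this case.

*Case $\lambda_0\le0$.* Now $\lambda_j>0$. We first check that
$$j(\beta-\alpha)>1-\kappa,\qquad\text{and}\qquad s>1-\kappa\ \text{ if }j<h. \tag{7}$$
If $j=h$, then
$$0<\lambda_h-\lambda_0=h\beta-(2h-1)s-2(1-\kappa)\le2h(\beta-\alpha)-2(1-\kappa).$$
If $j=1<h$, then $0<\lambda_1-\lambda_0=\beta-s-2(1-\kappa)$, which is the first claim. Also $0<\lambda_1-\lambda_h=(h-1)(2s-\beta)$, so $s>\beta-s>2(1-\kappa)$. This proves (7). In particular, $\rho d^j$ exceeds $(kp)^j$ by a power of $n$.

Consider one kernel. We have $\sum_x\omega_x(M\mathbf 1_x)(M\mathbf 1_x)^\top=\Pi\Sigma\Pi$, where $\Sigma$ is diagonal with entries
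$$\rho\|\omega\|_1+(M\omega)_c=(1+o(1))\rho(\theta d)^j .$$
If $j=1<h$, replace each column $\sqrt{\omega_x}M\mathbf 1_x$ by $\sqrt{\omega_x}Ma_x/(\theta kp)^{h-1}$. The change has squared Frobenius norm $\lesssim d/S$, which is polynomially smaller than $\rho d$ by (7). For either value of $j$, it follows that
$$\|MKM^\top-\mu\Pi\|=o(\mu). \tag{8}$$

Let $a=\sum_x\omega_xa_x$, which is the path vector of length $h$ from $e$. Lemma 3 gives
$$\|K\|\lesssim d^{h-j},\qquad \|K\mathbf 1_y\|^2\le\|K\|K_{yy}\lesssim d^{h-j}a(y),\qquad \|MK\mathbf 1_y\|^2\lesssim(kp)^{2(h-j)}a(y), \tag{9}$$
where $\|K\|$ is bounded by the largest row sum.

One update has the form $KYw=pKM^\top Mw+K\xi$, where the $\xi_y$ are independent and centered. By (5) and (7),
$$\sum_ya(y)\operatorname{Var}\xi_y\le\|w\|^2\big(\bar q\|a\|_1+p\|Ma\|\big)\lesssim qd^h\|w\|^2 .$$
Together with (8) and (9), this yields
$$\mathbb E\|MK\xi\|^2\lesssim(kp)^{2(h-j)}qd^h\|w\|^2,\qquad \mathbb E\|KYw\|^2\lesssim d^{h-j}\big(p^2\mu\|Mw\|^2+qd^h\|w\|^2\big).$$

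Define
$$R(w)=S^{h-j}\frac{\|w\|^2}{\|Mw\|^2},\qquad \Lambda=\frac{(p\mu)^2}{qd^{2h-j}}=n^{\lambda_j+o(1)} .$$
The first bound reads $\mathbb E\|MK\xi\|^2\lesssim(p\mu\|Mw\|)^2R(w)/\Lambda$. If $R(w)\lesssim1$, Markov's inequality shows that, with probability $1-o(1)$,
$$\|M(KYw)-p\mu Mw\|=o(p\mu\|Mw\|),\qquad R(KYw)\lesssim\frac1{\rho d^j}+\frac{R(w)}\Lambda .$$

By Lemma 3, both initial vectors have $R\lesssim1$. After $J$ updates both have $R\lesssim1/(\rho d^j)$, and (6) holds. The variance of $w^\top Yw'$ is at most $(p+q)\|w\|^2\|w'\|^2$. Divided by $\nu^2$, this is
$$\lesssim\frac{p+q}{q\,d^j\Lambda}\lesssim\frac1{\rho d^j\Lambda},$$
which is polynomially small. Chebyshev's inequality again applies. □

*Proof of Theorem 1.* Both tests run in polynomial time. Lemma 2 covers the first two cases of (3), and the third when $\alpha>\kappa\beta$. Lemma 4 covers the rest. □

## Proof of Theorem 2

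The edge $eu$ is always present, and all edge sets $F$ below omit it. The roots are now $e$ and $u$. By symmetry we may fix $Z_e=1$.

### Small ego networks

**Lemma 5.** *If $2h\alpha<\kappa$ and $h\beta\le1/2$, the laws of $G_e^h$ under $\mathbb P_1$ and $\mathbb P_0$ are within total variation distance $n^{-\Omega(1)}$.*

*Proof of Lemma 5.* The two laws correspond to $Z_u=c$ with $c=1$ and $c=2$. Write the graph as the union of $eu$, a *noise* graph $G(n,q)$, and an independent *signal* graph. The signal graph joins nodes with equal labels with probability $p'=p/(1-q)$.

In the signal graph with $e$ removed, let $U$ and $U^\circ$ be the balls around $u$ of radii $h-1$ and $h-2$. The second is empty if $h=1$. Let $G'$ be the graph obtained by discarding the signal edges between $U$ and its complement.

We first show that the law of $G'$ hardly depends on $c$. The law of $U$ and the signal graph on it does not depend on $c$. Given these, the labels outside $U\cup\{e\}$ are independent, and label $c$ has relative weight $(1-p')^{|U^\circ|}$. Each label has $\chi^2$-divergence at most $2\rho(p'|U^\circ|)^2$ from the uniform law.

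By Pinsker's inequality, making all these labels uniform costs at most
$$\sqrt k\,p'\,\mathbb E|U^\circ|\lesssim(kp)^{h-1}/\sqrt k=n^{-\Omega(1)}$$
in total variation. After this replacement, the law of $G'$ does not depend on $c$.

Next, the original graph and $G'$ have the same ego network unless some discarded edge lies in $G_e^h$. Suppose one does, and let $y$ be its endpoint outside $U$.

If $y=e$, there is a signal path of length at most $h$ from $u$ to $e$. This has probability $\lesssim(kp)^h/k$.

Otherwise $y$ ends a signal path $L$ of length $h$ from $u$ that avoids $e$. In $L+eu$ the node $y$ is at distance $h+1$ from $e$, whereas in the graph its distance is at most $h$. So two nodes of $L+eu$ are joined by a path of length $i\le h$ with no edge or interior node in $L+eu$. Given the labels of two nodes, the expected number of such paths between them is at most
$$n^{i-1}(\bar q^{\,i}+p^i\rho^{i-1})=d^i/n+(kp)^i/k .$$
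The expected number of choices of $L$ is at most $(kp')^h$. The total probability is therefore
$$\lesssim(kp)^h\big(d^h/n+(kp)^h/k\big)=n^{-\Omega(1)}.\qquad\square$$

### Expansion in derivatives

In the other two cases of (3) we have $\alpha<\kappa\beta$, so $p+q\le1/2$ for large $n$. Let $f$ be multilinear of degree at most $D\ge1$, and let $\partial_Ff$ be its partial derivative in the variables of $F$.

Given $Z$, expand $f$ in the orthonormal product basis, with coefficients $\hat f(L)$ indexed by edge sets. Then
$$\sum_FD^{-|F|}\prod_{xy\in F}P_{xy}(1-P_{xy})\;\mathbb E[(\partial_Ff)^2\mid Z]=\sum_L(1+1/D)^{|L|}\hat f(L)^2\le3\,\mathbb E[f^2\mid Z]. \tag{10}$$

For a node set $W\ni e$, let $\mathbb P_W$ be the law in which the nodes of $W$ have label $1$ and the other labels are uniform. Thus $\mathbb P_1=\mathbb P_{\{e,u\}}$. Write $\mathbb P_*=\mathbb P_{\{e\}}=\rho\mathbb P_1+(1-\rho)\mathbb P_0$.

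Take commuting variables $\zeta_{xy}$ with $\zeta_{xy}^2=0$. Write $A^L$ and $\zeta^L$ for products over $L$, and set
$$\Phi_W=\sum_L\mathbb E_W[A^L]\,\zeta^L .$$
The coefficient of $\zeta^L$ in $\zeta^F\Phi_W$ is $\mathbb E_W\,\partial_FA^L$. Therefore
$$\Phi_W=\sum_Fc_F\,\zeta^F\Phi_{W(F)}\quad\text{implies}\quad\mathbb E_Wf=\sum_Fc_F\,\mathbb E_{W(F)}\partial_Ff . \tag{11}$$
The coefficients in the next lemma play the role of the cumulants in [14].

**Lemma 6.** *Let $W,W'$ be nested sets containing $e$, and let $U$ be the larger one. For $1\le|F|\le D$, the coefficient of $\zeta^F$ in $\Phi_W/\Phi_{W'}$ has absolute value at most*
$$(2Dp)^{|F|}\rho^{|V(F)\setminus U|}.$$
*If $U=\{e,u\}$, it vanishes unless $F+eu$ is 2-connected.*

*Proof of Lemma 6.* Let $r_W(F)$ be the size of a spanning forest of $F$ after $W$ is merged into one node. Under $\mathbb P_W$, every edge of $F$ joins equal labels with probability $\rho^{r_W(F)}$. Hence
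$$\Phi_W=\Psi_W\prod_{xy}(1+q\zeta_{xy}),\qquad \Psi_W=\sum_Fp^{|F|}\rho^{r_W(F)}\zeta^F .$$
The ratio equals $\Psi_W\sum_{i\ge0}(1-\Psi_{W'})^i$. Its coefficient at $\zeta^F$ is a signed sum over at most $(|F|+1)^{|F|}$ ordered partitions of $F$. Both $r_W$ and $r_{W'}$ are at least $r_U$, and $r_U$ is subadditive. Each term is therefore at most $p^{|F|}\rho^{r_U(F)}$ in absolute value. If every component of $F$ meets $U$, then $r_U(F)=|V(F)\setminus U|$, and the bound follows.

Now set all variables outside $F$ to zero. A component of $F$ that misses $U$ contributes the same factor to $\Psi_W$ and $\Psi_{W'}$. Its variables cancel from the ratio, so the coefficient is zero.

Finally, let $U=\{e,u\}$. Spanning forest size is additive over the biconnected components of $F+eu$. Merging $e$ with $u$ affects only the one containing $eu$. The variables of all the others cancel in the same way. □

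### Subgraphs that the ego can see

Call $F$ *visible* if all its nodes are within distance $h$ of $e$ in the graph $A\cup F\cup\{eu\}$. The next lemma is the only place in the low-degree argument where the locality of $f$ is used.

**Lemma 7.** *Let $c_F$ be the coefficients of $\Phi_{\{e,u\}}/\Phi_{\{e\}}$. If $f$ is $h$-local, then*
$$(\mathbb E_1f-\mathbb E_*f)^2\le3\operatorname{Var}_*f\sum_{1\le|F|\le D}c_F^2\,(2D/q)^{|F|}\;\mathbb P_*(F\text{ is visible}).$$

*Proof of Lemma 7.* Suppose $F$ is not visible. Then some edge of $F$ has an endpoint at distance more than $h$ from $e$, however the variables of $F$ are set. Switching that edge never changes $G_e^h$, so $\partial_Ff(A)=0$. By Cauchy–Schwarz,
$$(\mathbb E_*\partial_Ff)^2\le\mathbb P_*(F\text{ is visible})\;\mathbb E_*(\partial_Ff)^2 .$$
By (11), $\mathbb E_1f-\mathbb E_*f=\sum_{F\ne\emptyset}c_F\,\mathbb E_*\partial_Ff$. Apply Cauchy–Schwarz to this sum. Then apply (10) to $f-\mathbb E_*f$, using $P_{xy}(1-P_{xy})\ge q/2$. □

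Let $F\neq\emptyset$ be visible, with $|F|\le D$ and $F+eu$ 2-connected. Take a breadth-first tree of $A\cup F\cup\{eu\}$ from $e$. For each non-root node of $F$, record its level in $\{1,\dots,h\}$. Record also its parent edge if that edge lies in $F$, and call the node an *orphan* if it does not.

Call a record that can arise in this way a *layout* of $F$. There are at most $(2hD)^{2|F|}$ layouts.

**Lemma 8.** *For such $F$,*
$$\mathbb P_*(F\text{ is visible})\le\sum_{\text{layouts}}\ \prod_{\text{orphans }x}\frac{2h^2D\,d^{\,\mathrm{level}(x)}}{n}.$$

*Proof of Lemma 8.* Take the orphans in a fixed order. From each, follow the tree towards $e$ until it reaches another node of $F$ or an earlier path. These paths are edge-disjoint, lie in $A$, avoid the edge $eu$, and form a forest. Under $\mathbb P_*$, a given forest $L$ is present with probability exactly $\bar q^{|L|}$.

The path from $x$ has some length $i\le\mathrm{level}(x)$. There are at most $2hD$ choices for its end and $n^{i-1}$ for its interior. Summing $2hD\,n^{i-1}\bar q^{\,i}$ over $i$ gives at most the stated factor. □

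**Lemma 9.** *In the third case of (3), suppose $\alpha<\alpha_h$. There is $\varepsilon>0$ such that, for large $n$, every layout of every such $F$ satisfies*
$$\Big(\frac{k^2}n\Big)^{v(F)}\Big(\frac{p^2}q\Big)^{|F|}\prod_{\text{orphans }x}\frac{d^{\,\mathrm{level}(x)}}n\le n^{-\varepsilon|F|}. \tag{12}$$

*Proof of Lemma 9.* Call an edge of $F$ a *cross edge* if it is not a parent edge. Every edge of $F$ at $e$ is a parent edge. Up to $o(|F|)$, the base-$n$ logarithm of the left side of (12) is the sum of:

- $s$ for each parent edge in $F$, together with its lower endpoint;
- $j\beta+2\kappa-2$ for each orphan at level $j$;
- $\sigma=s+1-2\kappa$ for each cross edge.

If $s<0$, replace it by $0$, here and in (2). This increases the sum, and $\lambda_0,\lambda_1,\lambda_h$ remain negative because $\kappa>1/2$ and $h\beta<1$. Since $\lambda_j$ is affine in $j$ for $1\le j\le h$, there is $\varepsilon'>0$ with $\lambda_j\le-\varepsilon'$ for all $0\le j\le h$.

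Delete $e$. The parent edges in $F$ split the remaining nodes into trees. One tree has $u$ as its top node. Each of the other $N$ trees has at its top either a child of $e$ in $F$ or an orphan. Let $X$ be the number of cross edges. For each tree, let $y$ be the number of cross-edge ends that it contains, so that the values of $y$ sum to $2X$.

The 2-connectivity of $F+eu$ has three consequences:

1. We have $X\ge N$, since deleting $e$ leaves a connected graph.
2. A tree whose top is at level $j$ has at most $y(h-j)$ edges, since each of its leaves below the top meets a cross edge.
3. A tree with an orphan at its top has $y\ge2$, since only cross edges leave it.

Assign $\sigma/2$ to each end of a cross edge, and put
$$\psi=(h-1)s+\sigma/2=(\lambda_0-s)/2\le-\varepsilon'/2 .$$
The tree of $u$ contributes at most $y\psi$. The tree of a child of $e$, including its edge to $e$, contributes at most
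$$s+y\psi=\lambda_0+(y-2)\psi .$$
The tree of an orphan at level $j$ contributes at most
$$j\beta+2\kappa-2+y\big((h-j)s+\sigma/2\big)\le\lambda_j+(y-2)\psi,$$
where we used $y\ge2$. The total is at most
$$-\varepsilon'N+2(X-N)\psi\le-\varepsilon'X .$$
Finally, $|F|\le X+N+2X(h-1)\le2hX$. So (12) holds with $\varepsilon=\varepsilon'/(4h)$. □

### Completing the proof

*Proof of Theorem 2.* We treat the three cases of (3) in turn. Below, $C$ is a constant depending only on $h$. There are at most $n^v(2D+2)^{2i}$ edge sets with $i\le D$ edges and $v$ non-root nodes, and always $v\le2i$.

*Case $h\beta\le1/2$.* Lemma 5 gives total variation distance $\chi\le n^{-\Omega(1)}$. Couple the two ego networks so that they differ with probability $\chi$. Applying Cauchy–Schwarz on that event gives
$$(1-\chi)\,|\mathbb E_1f-\mathbb E_0f|\le\sqrt\chi\,\big(\sqrt{\operatorname{Var}_1f}+\sqrt{\operatorname{Var}_0f}\big),$$
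which implies (4).

*Case $h\beta>1/2$ and $\kappa>1/2$.* By Lemma 6, only sets $F$ with $F+eu$ 2-connected contribute to Lemma 7, and $|c_F|\le(2Dp)^{|F|}\rho^{v(F)}$. Since $n\rho^2=k^2/n$, Lemmas 8 and 9 give
$$(\mathbb E_1f-\mathbb E_*f)^2\le3\operatorname{Var}_*f\ \sum_{i\ge1}\big((CD)^Cn^{-\varepsilon}\big)^i .$$
The sum is $n^{-\Omega(1)}$ when $D\le n^\delta$ and $\delta$ is small. Put $\Delta=\mathbb E_1f-\mathbb E_0f$. Then
$$\mathbb E_1f-\mathbb E_*f=(1-\rho)\Delta,\qquad \operatorname{Var}_*f\le\operatorname{Var}_1f+\operatorname{Var}_0f+\rho\Delta^2 .$$
This gives (4), after decreasing $\delta$ if necessary.

*Case $h\beta>1/2$ and $\kappa\le1/2$.* Here $\alpha<\kappa\beta$, and locality is not needed. This threshold is due to [4], where it is stated for mean squared error. We give a short proof of the form (4), conditioning on latent labels in the spirit of [15].

Let
$$b_F=\max\{q^{|F|},\ p^{|F|}\rho^{v(F)}\}.$$
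Set $W(F)=\{e,u\}$ if the first term attains the maximum, and $W(F)=V(F)\cup\{e,u\}$ otherwise. Apply (10) to $f-\mathbb E_1f$ and average under $\mathbb P_1$. In the term for $F$, keep only the event that all of $W(F)$ has label $1$. Jensen's inequality gives
$$\sum_{F\ne\emptyset}(2D)^{-|F|}\,b_F\,(\mathbb E_{W(F)}\partial_Ff)^2\le3\operatorname{Var}_1f . \tag{13}$$

Write $\Phi_1=\Phi_{\{e,u\}}$, and let $[\zeta^F]$ extract a coefficient. Define $c'_\emptyset=1$ and
$$c'_F=[\zeta^F]\frac{\Phi_{\{e\}}}{\Phi_1}-\sum_{\emptyset\ne F'\subsetneq F}c'_{F'}\,[\zeta^{F\setminus F'}]\frac{\Phi_{W(F')}}{\Phi_1}.$$
Then $\Phi_{\{e\}}=\sum_Fc'_F\,\zeta^F\Phi_{W(F)}$. We claim that, for $|F|\le D$,
$$|c'_F|\le(6D^2p)^{|F|}\rho^{v(F)} .$$
By Lemma 6, the first term of the recursion is at most a third of this bound. For the other terms, use induction, Lemma 6 and the inequality $|V(F\setminus F')\setminus W(F')|\ge v(F)-v(F')$. There are at most $D^i$ terms with $|F\setminus F'|=i$, and together they contribute at most $3^{-i}$ of the bound. This proves the claim.

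By (11), (13) and Cauchy–Schwarz,
$$(\mathbb E_*f-\mathbb E_1f)^2\le3\operatorname{Var}_1f\sum_{1\le|F|\le D}(2D)^{|F|}(c'_F)^2/b_F .$$
The sets with $i$ edges and $v$ non-root nodes contribute at most
$$(CD)^{Ci}\min\big\{(k^2/n)^v(p^2/q)^i,\ k^vp^i\big\}.$$
Bound the minimum by the geometric mean with weights $\kappa/(1-\kappa)$ and $(1-2\kappa)/(1-\kappa)$. The dependence on $v$ cancels, leaving
$$n^{-i\,(\kappa\beta-\alpha-o(1))/(1-\kappa)} .$$
The sum over $i$ and $v\le2i$ is again $n^{-\Omega(1)}$ when $D\le n^\delta$ and $\delta$ is small. This gives (4). □

## Proof of Proposition 1

The assumptions make both $kp^2$ and $p/q$ polynomially large. By Chernoff bounds, the following hold with probability $1-o(1)$:

- $|V_e|=(1+o(1))kp$;
- every other community contains $o(kp)$ friends of $e$;
- every node of $V_e$ has at least $kp^2/2$ neighbors in $V_e$.

Return the union of all sets of at most $2kp$ friends that induce minimum degree at least $kp^2/2$. The set $V_e$ is one of them.

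Suppose one of these sets has a part $U$ of $i\ge1$ nodes outside $V_e$. Then at least $ikp^2/4$ edges join $U$ to $U\cup V_e$. Condition on the labels and the friends of $e$, assuming the first two properties above. For fixed $U$, the number of these edges is a sum of independent indicators, with mean at most
$$i\big(4kp\,q+p\cdot o(kp)\big)=o(ikp^2).$$
It reaches $ikp^2/4$ with probability at most $\exp(-ikp^2/4)$. A union bound over $i$ and the at most $n^i$ choices of $U$ shows that, with probability $1-o(1)$, no such set exists. □
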